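\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\title{How Much Can Any Schedule Gain over Dynamic Batching?\\
Latency Lower Bounds under Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GPU-based inference servers often use dynamic batching, in which a free server processes all waiting jobs together. Inoue bounded the mean latency of this rule from above for linear batch processing times. In this paper, we bound from below the mean latency of every schedule, including schedules that know all future arrivals. We assume Poisson arrivals, an unlimited batch size, and deterministic processing times, with both the processing time and the throughput non-decreasing in the batch size. We first show that an explicit quantity $G$ describes every stable system of this kind: up to a uniform error $O(\sqrt{G+2}\log(G+2))$, every schedule holds at least $G$ jobs on average, and dynamic batching holds $3G/2$. For linear processing times, we then derive a closed-form lower bound that exceeds two thirds of Inoue's upper bound at every load. The constant $3/2$ is best possible. We further show by examples that an error of square-root order is unavoidable in the general result, and that no constant factor holds if processing times may be random or the throughput may decrease.
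\end{abstract}

\section{Introduction}

A GPU evaluates a neural network much more efficiently on a batch of inputs than on one input at a time. However, a job cannot leave until its whole batch is finished, so that an inference server has to weigh throughput against latency. The simplest rule, which we call \emph{dynamic batching}, starts a batch of all waiting jobs whenever the server is free.

Inoue \cite{Inoue} analyzed this rule under Poisson arrivals of rate $\lambda$. When a batch of size $b$ takes time $\alpha b+\tau_0$ and $\rho=\lambda\alpha<1$, the mean latency satisfies \cite[Theorem 2]{Inoue}
\begin{equation}
\E[W]\le\phi_1:=\frac{3\tau_0}{2(1-\rho)}+\frac{\alpha(2+\rho)}{2(1-\rho^2)}.
\label{eq:phi}
\end{equation}
Takine \cite{Takine} has since obtained the exact transform of the latency distribution in this model. Both results concern one fixed rule. A server could also wait for more jobs, leave some jobs behind, or use a forecast of its traffic, and these results do not say how much it would gain.

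Optimal control of batch service is classical when the processing time does not depend on the batch size \cite{Deb}. In that setting, Christou et al.\ \cite{Christou} recently quantified the value of knowing future arrivals. For size-dependent processing times and a finite maximum batch size, Xu et al.\ \cite{Xu} compute approximately optimal policies numerically. The result closest to ours is that of Gfeller et al.\ \cite{Gfeller}: for linear processing times, dynamic batching is within a factor $2$ of the optimal total latency on every arrival sequence, and $2$ is the right constant for adversarial arrivals. We are not aware of a smaller factor for Poisson arrivals. Nor are we aware of a guarantee, or of an explicit latency formula, that covers general processing times under the two monotonicity assumptions of \cite{Inoue}.

The purpose of this paper is to determine how far the latency of dynamic batching can be improved. We assume Poisson arrivals, deterministic processing times, and no limit on the batch size. Let $W^*$ denote the infimum of the mean latency over all schedules, with full knowledge of the future allowed. We first prove that if the processing time and the throughput are non-decreasing in the batch size, then every stable system satisfies
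\begin{equation}
\lambda\E[W]\le\frac32\,\lambda W^*+C\sqrt{\lambda W^*+2}\,\log(\lambda W^*+2),
\label{eq:main}
\end{equation}
where $C$ is an absolute constant. No concavity, smoothness, or scaling regime is assumed. The proof also gives an explicit formula for $\lambda\E[W]$ with an error of the same order. For linear processing times, we then remove the error term by showing that
\[
W^*\ge\frac{\tau_0}{1-\rho}+\frac{\alpha(2-\rho)}{2(1-\rho)}>\frac23\,\phi_1 .
\]
The factor $3/2$ cannot be lowered even in the linear case. In the general case, the ratio can exceed $3/2$, and the error term in (\ref{eq:main}) is necessary apart from its logarithm.

The key idea behind (\ref{eq:main}) is to compare all schedules with one diffusion process, which is coupled to the arrivals by strong approximation \cite{KMT}. Such couplings are a standard tool for Markov models \cite{EK}, and steady-state approximations valid across regimes have been developed for other queues \cite{GHM}. The difficulty here is that a schedule which knows the future has no Markov or martingale structure. We show instead, path by path, that no schedule can keep its backlog much below the diffusion, while dynamic batching cannot stay much above it.

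Section \ref{sec:model} defines the model and the class of schedules. Section \ref{sec:analysis} treats general processing times and then linear ones. Section \ref{sec:tight} examines the error term and the assumptions through examples, and Section \ref{sec:conclusion} concludes.

\section{Model}
\label{sec:model}

Jobs arrive at a single server with an infinite buffer according to a Poisson process of rate $\lambda$. The system is empty at time $0$, and $N(s,t]$ denotes the number of arrivals in $(s,t]$. A batch of $b$ jobs ($b=1,2,\ldots$) occupies the server for a deterministic time $\tau^{[b]}>0$, after which its jobs leave together. We write $\mu^{[b]}=b/\tau^{[b]}$ for the throughput and set $\mu^{[0]}=0$. Except in Examples \ref{ex:random} and \ref{ex:stair}, we assume the following.

\begin{assumption}
\label{as:main}
(i) $\tau^{[b]}$ is non-decreasing in $b$. (ii) $\mu^{[b]}$ is non-decreasing in $b$. (iii) $\lim_{b\to\infty}\mu^{[b]}>\lambda$.
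\end{assumption}

These are Assumptions 1 and 3 of \cite{Inoue} for deterministic processing times. Condition (iii) is the stability condition.

A \emph{schedule} $\sigma$ specifies a sequence of non-overlapping batches, each made of jobs that are waiting when it starts. It may be any measurable function of the entire arrival process and of independent randomness. In particular, it may idle, reorder jobs, and use future arrival times. With $L_t$ denoting the number of jobs in the system, we define the optimal mean latency through Little's law:
\[
W^*=\inf_\sigma\ \liminf_{t\to\infty}\frac1{\lambda t}\int_0^t\E_\sigma[L_s]\,\dd s .
\]
The symbol $\E[W]$ always denotes the stationary mean latency of dynamic batching, so that $W^*\le\E[W]$. All sample paths are taken to be right-continuous.

\section{Queueing Analysis}
\label{sec:analysis}

\subsection{Preliminaries}

Under dynamic batching, a batch of size $b$ is followed by one of size $\max(A,1)$, where $A$ is Poisson with mean $\lambda\tau^{[b]}$. Assumption \ref{as:main} gives $\lim_b\lambda\tau^{[b]}/b<1$. Foster's criterion with the functions $b^j$ then shows that the batch sizes have a stationary distribution with finite moments of all orders. Let $B$ have this distribution and let $H=\tau^{[B]}$. We have
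\begin{equation}
\E[B]\ge\lambda\E[H],\qquad \E[B^2]-\E[B]=\lambda^2\E[H^2],
\label{eq:moments}
\end{equation}
so that \cite[Lemma 2]{Inoue} takes the form
\begin{equation}
\E[W]=\frac{\E[BH]+\lambda\E[H^2]/2}{\E[B]}.
\label{eq:EW}
\end{equation}

Now consider an arbitrary schedule. Let $b_t$ denote the size of the batch in process at time $t$, with $b_t=0$ if the server is idle. Let $\theta_t\in[0,1)$ denote the elapsed fraction of its processing time. We call $V_t=L_t-\theta_tb_t$ the \emph{backlog}. It satisfies $0\le V_t\le L_t$ and
\begin{equation}
V_t-V_s=N(s,t]-\int_s^t\mu^{[b_u]}\,\dd u.
\label{eq:V}
\end{equation}
If $b_t=b\ge1$ and $\theta_t=\theta$, then
\begin{equation}
V_t\ge(1-\theta)b+N(t-\theta\tau^{[b]},t],
\label{eq:V-batch}
\end{equation}
with equality under dynamic batching. Under that rule, $V_t$ is regenerative with non-lattice cycles, and we let $V$ follow its limiting distribution. The next lemma is the source of the factor $3/2$.

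\begin{lemma}
\label{lem:32}
Under dynamic batching, $0\le\lambda\E[W]-\frac32\E[V]\le\frac18$.
\end{lemma}

\begin{proof}
Batches start at rate $\lambda/\E[B]$. By (\ref{eq:V-batch}), the expected integral of $V_t$ over a batch of size $b$ is $\tau^{[b]}(b+\lambda\tau^{[b]})/2$. Hence $\E[V]=\lambda\E[H(B+\lambda H)]/(2\E[B])$, and (\ref{eq:EW}) yields
\[
\lambda\E[W]-\frac32\E[V]=\frac{\E[\lambda H(B-\lambda H)]}{4\E[B]}.
\]
The upper bound follows from $\lambda H(B-\lambda H)\le(B^2-\lambda^2H^2)/2$ and (\ref{eq:moments}). For the lower bound, let $b_0$ be the smallest $b$ with $\mu^{[b]}\ge\lambda$. Assumption \ref{as:main} gives $(H-\tau^{[b_0]})(B-\lambda H)\ge0$, so that $\E[H(B-\lambda H)]\ge\tau^{[b_0]}\E[B-\lambda H]\ge0$.
\end{proof}

We will use three known results.
\begin{itemize}
\item[(F1)] There are absolute constants $c_1,c_2,c_3>0$ such that, for each $T\ge2$, a unit-rate Poisson process and a standard Brownian motion $\beta$ can be coupled with
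\[
\Pr\Bigl(\sup_{t\le T}|N(0,t]-t-\beta_t|>c_1\log T+x\Bigr)\le c_2e^{-c_3x},\quad x>0.
\]
See \cite{KMT} and \cite[Section 7.5]{EK}.
\item[(F2)] A non-negative random variable $Z$ with a log-concave density and mean $m$ is smaller in the convex order than an exponential variable with mean $m$ \cite[Section 3.A]{Shaked}. Hence $\Var[Z]\le m^2$, and $\Pr(Z>x)\le\E[(Z-x+m)^+]/m\le e^{1-x/m}$ for $x\ge m$.
\item[(F3)] Let $\xi_n$ be i.i.d.\ with negative mean. If $U_0=0$ and $U_{n+1}\le(U_n+\xi_n)^+$, then $\E[U_n]\le\Var[\xi_0]/(2|\E[\xi_0]|)$ for all $n$ \cite{Kingman}.
\end{itemize}

\subsection{General Batch Processing Times}

We define
\begin{equation}
G=\frac{\sum_{n=0}^\infty n\,\omega_n}{\sum_{n=0}^\infty\omega_n},
\qquad
\omega_n=\exp\left(2\sum_{b=1}^n\Bigl(1-\frac{\mu^{[b]}}{\lambda}\Bigr)\right),
\label{eq:G}
\end{equation}
where $\omega_0=1$. Both series converge by Assumption \ref{as:main} (iii). In this subsection, we show that no schedule has a mean backlog much smaller than $G$, and that dynamic batching nearly attains this value.

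A change of the time unit affects none of $G$, $\lambda W^*$, and $\lambda\E[W]$, so we take $\lambda=1$ in Lemmas \ref{lem:mean}--\ref{lem:backlog}. Let $K=G+K_0$, where $K_0$ is a sufficiently large absolute constant, and set
\[
M=\lceil100K\log K\rceil,\quad
\Delta=20\sqrt{M\log K},\quad
\eta=\frac{\Delta}{M},\quad
\varepsilon=K^{-2},\quad
T=\lceil K^4\rceil .
\]
Then $\Delta=O(\sqrt K\log K)$, $\eta\Delta=400\log K$, and
\begin{equation}
\Delta\ge10,\qquad 2\varepsilon\le\eta\le\frac1{20},\qquad \varepsilon(T-2M)\ge10M .
\label{eq:large}
\end{equation}

Let $\mu(z)=\mu^{[\lceil z\rceil]}$ for $z\ge0$. For $|\delta|\le\varepsilon$, we consider the reflected diffusion on $[0,\infty)$ given by
\begin{equation}
\dd Z_t=(1+\delta-\mu(Z_t))\,\dd t+\dd\beta_t+\dd\Lambda_t,
\label{eq:Z}
\end{equation}
where $\Lambda$ is continuous and non-decreasing, and grows only when $Z_t=0$. Its stationary density is
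\[
p_\delta(z)\propto\exp\left(2\int_0^z(1+\delta-\mu(y))\,\dd y\right),
\]
provided that the right-hand side is integrable. This density is log-concave by Assumption \ref{as:main} (ii). The small drift $\delta$ will make the comparison with $V_t$ forget its initial state. We first check that it has little effect on the mean.

\begin{lemma}
\label{lem:mean}
For $|\delta|\le\varepsilon$, the density $p_\delta$ is well defined, and its mean $m(\delta)$ satisfies $|m(\delta)-G|\le5$. In particular, $m(\delta)\le K$.
\end{lemma}

\begin{proof}
Let $Z$ have density $p_0$, and note that $p_0(n)\propto\omega_n$. By log-concavity, $\Pr(\lfloor Z\rfloor=n)/\omega_n$ is non-increasing in $n$ and $\Pr(\lceil Z\rceil=n)/\omega_n$ is non-decreasing. Therefore $\E[\lfloor Z\rfloor]\le G\le\E[\lceil Z\rceil]$, which gives $|m(0)-G|\le1$ and $m(0)\le K$.

By (F2), $Z$ has exponential moments of every order below $1/K$. Since $2\varepsilon<1/K$, the density $p_\delta$ is well defined. The derivative $m'(\delta)$ is twice the variance of $p_\delta$, so that $0\le m'(\delta)\le2m(\delta)^2$ by (F2). It follows that $|1/m(\delta)-1/m(0)|\le2\varepsilon$. Thus $m(\delta)\le2K$ and $|m(\delta)-m(0)|\le2\varepsilon m(\delta)m(0)\le4$.
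\end{proof}

We now fix any time window of length $T$ and relabel it as $[0,T]$. The system need not be empty at its beginning. Given the arrivals in the window, we draw $\beta$ from its conditional law under (F1). Given $\beta$, we draw $Z$ from its conditional law for a stationary solution of (\ref{eq:Z}). Both draws use fresh randomness.

Let $a_+$ be the largest integer $b\in[0,M]$ with $\mu^{[b]}\le1+\eta$. Let $a_-$ be the smallest integer $b\ge1$ with $\mu^{[b]}\ge1-\eta$. We define $\cE$ as the event that
\begin{align}
&|N(0,t]-t-\beta_t|\le\Delta, && 0\le t\le T,
\label{eq:Ea}\\
&|N(s,t]-(t-s)|\le\Delta, && 0\le s\le t\le T,\ t-s\le2M,
\label{eq:Eb}\\
&a_--3\Delta\le Z_t\le a_++3\Delta, && 0\le t\le T.
\label{eq:Ec}
\end{align}
This event does not depend on the schedule.

\begin{lemma}
\label{lem:event}
$\Pr(\cE^c)\le K^{-20}$.
\end{lemma}

\begin{proof}
By (F1), condition (\ref{eq:Ea}) fails with probability $O(K^{-30})$.

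Consider an interval with integer endpoints and length at most $2M+2$. By Bernstein's inequality, its number of arrivals differs from its length by more than $\Delta-2$ with probability at most $2e^{-\Delta^2/(8M)}=2K^{-50}$. There are $O(K^6)$ such intervals in $[0,T]$. Rounding $s$ and $t$ inward and outward, we see that (\ref{eq:Eb}) fails with probability $O(K^{-30})$.

For (\ref{eq:Ec}), we first fix $t$. If $a_+=M$, then (F2) and Lemma \ref{lem:mean} give $\Pr(Z_t>a_+)\le eK^{-100}$. If $a_+<M$, the slope of $\log p_\delta$ on $(a_+,\infty)$ is at most $2(\varepsilon-\eta)\le-\eta$, so that
\[
\Pr(Z_t>a_++\Delta)\le e^{-\eta\Delta}\Pr(Z_t>a_+)\le K^{-400}.
\]
The slope on $(0,a_--1)$ is at least $\eta$, which similarly gives $\Pr(Z_t<a_--1-\Delta)\le K^{-400}$. Outside an event of probability $O(K^{-30})$, we thus have $a_--1-\Delta\le Z_n\le a_++\Delta$ for all integers $n\in[0,T]$, and the oscillation of $\beta$ on each $[n,n+1]\subset[0,T]$ is at most $\Delta-2$.

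The drift in (\ref{eq:Z}) is at most $2$. For $n\le s\le t\le n+1$, we integrate (\ref{eq:Z}) from the last zero of $Z$ in $[s,t]$, or from $s$ if there is none, and obtain $Z_t\le Z_s+\Delta$. Hence $Z_{\lceil t\rceil}-\Delta\le Z_t\le Z_{\lfloor t\rfloor}+\Delta$, which implies (\ref{eq:Ec}).
\end{proof}

The following lemma is the main step. It is a statement about individual sample paths, so that knowledge of the future cannot be used to avoid it.

\begin{lemma}
\label{lem:rate}
On $\cE$, the following hold for all $t\in[2M,T]$.
\begin{itemize}
\item[(i)] Under any schedule, $Z_t>V_t+5\Delta$ implies $\mu^{[b_t]}\le\mu(Z_t)$.
\item[(ii)] Under dynamic batching, $V_t>Z_t+7\Delta$ implies $\mu^{[b_t]}\ge\mu(Z_t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $b=b_t$ and $\theta=\theta_t$.

(i) We may assume $b\ge1$. Let $c=\min(b,a_+)\le M$. If $c\ge1$, then
\[
\tau^{[b]}\ge\tau^{[c]}\ge\frac{c}{1+\eta}\ge c-\Delta,
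\]
and $\tau^{[b]}\ge c-\Delta$ is trivial if $c=0$. From (\ref{eq:V-batch}) and (\ref{eq:Eb}), we obtain
\[
V_t\ge(1-\theta)c+\min(\theta\tau^{[b]},2M)-\Delta\ge c-2\Delta .
\]
The hypothesis and (\ref{eq:Ec}) now give $c<Z_t-3\Delta\le a_+$. Therefore $b=c<Z_t$, and the claim follows from Assumption \ref{as:main} (ii).

(ii) Since $V_t>0$, the server is busy and $b\ge1$. Suppose that $b<Z_t$, and let $c=\max(b,a_-)$. By (\ref{eq:Ec}) and (\ref{eq:large}), we have $c\le Z_t+3\Delta\le M+6\Delta\le3M/2$. Hence
\[
\tau^{[b]}\le\tau^{[c]}\le\frac{c}{1-\eta}\le c+3\Delta\le2M .
\]
The current batch therefore started inside the window, and (\ref{eq:Eb}) applies to its elapsed time. Equality in (\ref{eq:V-batch}) gives
\[
V_t\le(1-\theta)c+\theta(c+3\Delta)+\Delta\le c+4\Delta\le Z_t+7\Delta,
\]
which is a contradiction. Thus $b\ge\lceil Z_t\rceil$.
\end{proof}

\begin{lemma}
\label{lem:backlog}
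Under any schedule, $\E[V_t]\ge G-8\Delta$ for all $t\ge T$. Under dynamic batching, $\E[V]\le G+11\Delta$.
\end{lemma}

\begin{proof}
For the lower bound, we use the window ending at the given time and take $\delta=-\varepsilon$. Let $D_t=Z_t-V_t$, and suppose that $\cE$ occurs. If $s\ge2M$ and $D_t>5\Delta$ throughout $(s,T]$, then $Z_t>0$ and $\Lambda$ is constant there. It follows from (\ref{eq:V}), (\ref{eq:Z}), (\ref{eq:Ea}), and Lemma \ref{lem:rate} (i) that
\begin{equation}
D_T\le D_s+2\Delta-\varepsilon(T-s).
\label{eq:D}
\end{equation}
This cannot happen for $s=2M$, because $D_{2M}\le M+3\Delta$ and (\ref{eq:large}) would give $D_T<0$. We may therefore take $s=\sup\{t\in[2M,T]:D_t\le5\Delta\}$. Since $D$ has no upward jumps, $D_s\le5\Delta$. We conclude that $V_T\ge Z_T-7\Delta$ on $\cE$. By Lemmas \ref{lem:mean} and \ref{lem:event} and $\E[Z_T^2]\le2K^2$,
\[
\E[V_T]\ge\E[Z_T]-7\Delta-\sqrt{\E[Z_T^2]\Pr(\cE^c)}\ge G-8\Delta .
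\]

For the upper bound, we take $\delta=\varepsilon$ and $D_t=V_t-Z_t$, and again suppose that $\cE$ occurs. By Lemma \ref{lem:rate} (ii), inequality (\ref{eq:D}) holds whenever $s\ge2M$ and $D_t>7\Delta$ throughout $(s,T]$. Here the reflection term can only decrease $D$. If $D_t\le7\Delta$ for some $t\in[2M,T]$, the supremum $s$ of such times has $D_s\le7\Delta+1$, so that $D_T\le10\Delta$. Otherwise, (\ref{eq:D}) with $s=2M$ and $V_{2M}\le V_0+2M+\Delta$ give
\[
V_T\le(M+3\Delta)+(V_0+2M+\Delta)+2\Delta-10M\le V_0-2M .
\]
On $\cE$, we thus have
\begin{equation}
V_T\le\max(Z_T+10\Delta,\ V_0-2M),\qquad Z_T+10\Delta\le2M .
\label{eq:step}
\end{equation}

We now return to the original time axis and apply (\ref{eq:step}) to the windows $[nT,(n+1)T]$, using independent couplings. Let $\xi_n=-2M$ if $\cE$ occurs in the $n$th window, and let $\xi_n$ be the number of arrivals in that window otherwise. These variables are i.i.d., and the Cauchy--Schwarz inequality gives
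\[
\E[(\xi_n+2M)^2]\le\sqrt{\E[(N(0,T]+2M)^4]}\;K^{-10}=O(K^{-2}),
\]
which is at most $1$ for large $K_0$. By (\ref{eq:step}), the sequence $U_n=(V_{nT}-2M)^+$ satisfies $U_{n+1}\le(U_n+\xi_n)^+$. Hence $\E[U_n]\le1$ by (F3).

Let $Z^{(n)}$ be the final value of the diffusion in the $n$th window. Whether or not $\cE$ occurs,
\[
V_{(n+1)T}\le Z^{(n)}+10\Delta+U_n+(\xi_n+2M).
\]
Therefore $\E[V_{(n+1)T}]\le G+10\Delta+7$. Since $V_{nT}$ converges to $V$ in distribution, Fatou's lemma completes the proof.
\end{proof}

We can now state the first main result. Let $r(x)=\sqrt{x+2}\,\log(x+2)$.

\begin{theorem}
\label{th:general}
There is an absolute constant $C$ such that every system satisfying Assumption \ref{as:main} has
\[
\lambda W^*\ge G-Cr(G),
\qquad
\Bigl|\lambda\E[W]-\frac32G\Bigr|\le Cr(G).
\]
\end{theorem}

\begin{proof}
We have $\Delta=O(r(G))$ with an absolute constant. The first inequality follows from Lemma \ref{lem:backlog} and $L_t\ge V_t$. Under dynamic batching, $\E[V]$ is the long-run average of $\E[V_t]$, so that Lemma \ref{lem:backlog} gives $|\E[V]-G|\le11\Delta$. The second inequality then follows from Lemma \ref{lem:32}.
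\end{proof}

\begin{corollary}
\label{cor:ratio}
There is an absolute constant $C'$ such that every system satisfying Assumption \ref{as:main} has
\[
\lambda\E[W]\le\frac32\lambda W^*+C'r(\lambda W^*)
\qquad\text{and}\qquad
\E[W]\le C'W^* .
\]
\end{corollary}

\begin{proof}
Since $Cr(G)\le G/2+O(1)$, Theorem \ref{th:general} gives $G\le2\lambda W^*+O(1)$. Thus $r(G)=O(r(\lambda W^*))$, and the first inequality follows.

Every job stays for at least $\tau^{[1]}$, so that $W^*\ge\tau^{[1]}$. If $\lambda\tau^{[1]}\ge1/2$, the second inequality follows from the first. If $\lambda\tau^{[1]}<1/2$, then $H\le\tau^{[1]}B$ and (\ref{eq:moments}) give $\E[B^2]/\E[B]\le4/3$. In this case, (\ref{eq:EW}) yields $\E[W]\le5\tau^{[1]}/3$.
\end{proof}

\subsection{Linear Batch Processing Times}

The constant in Theorem \ref{th:general} has not been optimized, and the theorem identifies the factor $3/2$ only when $G$ is large. For linear processing times, a different argument gives a bound with no error term.

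\begin{assumption}
\label{as:linear}
$\tau^{[b]}=\alpha b+\tau_0$, where $\alpha>0$, $\tau_0\ge0$, and $\rho=\lambda\alpha<1$.
\end{assumption}

Let $t_n$ be the $n$th arrival time. Let $F_n$ be the earliest time by which jobs $1,\ldots,n$ can all be finished when the other jobs are ignored, and put $X_n=F_n-t_n\ge\alpha+\tau_0$. Different values of $n$ may require different schedules.

\begin{lemma}
\label{lem:finish}
Under Assumption \ref{as:linear}, the following hold on every sample path.
\begin{itemize}
\item[(i)] Under any schedule, the $n$th departure occurs no earlier than $F_n$.
\item[(ii)] If $1\le b<n$, $0\le u<\alpha$, and $X_n\le\tau^{[b]}+u$, then $F_{n-b}\le t_n+u$.
\end{itemize}
\end{lemma}

\begin{proof}
List the first $n$ departing jobs in order, breaking ties arbitrarily. Delete all other jobs and keep the starting times of the batches. The batch containing the $i$th listed job starts after at least $i$ arrivals, so that we may replace this job by job $i$. This proves (i). It also shows that $F_n$ is attained by a schedule that processes the jobs in order of arrival.

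Deleting the last job from such a schedule gives $F_{j-1}\le F_j-\alpha$ for $j\ge2$. In (ii), let $k$ be the size of the last batch of such a schedule for $F_n$. This batch starts no earlier than $t_n$, so that $\tau^{[k]}\le X_n<\tau^{[b+1]}$ and $k\le b$. Therefore
\[
F_{n-b}\le F_{n-k}-\alpha(b-k)\le F_n-\tau^{[k]}-\alpha(b-k)=F_n-\tau^{[b]}\le t_n+u .
\qedhere
\]
\end{proof}

\begin{theorem}
\label{th:linear}
Under Assumption \ref{as:linear},
\begin{equation}
W^*\ge\psi:=\frac{\tau_0}{1-\rho}+\frac{\alpha(2-\rho)}{2(1-\rho)}.
\label{eq:psi}
\end{equation}
Consequently, $\E[W]\le\phi_1<\frac32W^*$. The supremum of $\E[W]/W^*$ over all systems satisfying Assumption \ref{as:linear} equals $3/2$.
\end{theorem}

\begin{proof}
Deleting job $1$ cannot increase $X_n$, and it leaves a variable distributed as $X_{n-1}$. Hence $\Pr(X_n>w)$ increases with $n$ to a limit $g(w)$, and $g(w)=1$ for $w<\alpha+\tau_0$. We claim that $m:=\int_0^\infty g(w)\,\dd w$ is at least $\psi$. We may assume that $m$ is finite.

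By Lemma \ref{lem:finish} (ii), $X_{n-b}>u+(t_n-t_{n-b})$ implies $X_n>\tau^{[b]}+u$. The difference $t_n-t_{n-b}$ is independent of $X_{n-b}$ and is distributed as $t_b$. Letting $n\to\infty$, we obtain
\[
g(\tau^{[b]}+u)\ge\E[g(u+t_b)],\qquad b\ge1,\ 0\le u<\alpha .
\]
We sum over $b$ and integrate over $u$. On the left, the intervals $[\tau^{[b]},\tau^{[b]}+\alpha)$ partition $[\alpha+\tau_0,\infty)$. On the right, the densities of $t_1,t_2,\ldots$ add up to the constant $\lambda$. Thus
\[
m-(\alpha+\tau_0)\ge\lambda\int_0^\alpha(m-u)\,\dd u=\rho m-\frac{\rho\alpha}{2},
\]
which is equivalent to $m\ge\psi$.

Fix $w>0$ and $\theta\in(0,1)$. By Lemma \ref{lem:finish} (i), any schedule has $L_s\ge\sum_n\one_{\{t_n\le s<F_n\}}$, so that
\[
\int_0^t\E[L_s]\,\dd s\ge\sum_{n\le\theta\lambda t}\bigl(\E[\min(X_n,w)]-w\Pr(t_n>t-w)\bigr).
\]
As $t\to\infty$, the probabilities tend to zero uniformly over $n\le\theta\lambda t$. It follows that $W^*\ge\theta\int_0^wg(x)\,\dd x$. Letting $\theta\to1$ and $w\to\infty$ proves (\ref{eq:psi}).

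A direct calculation from (\ref{eq:phi}) gives
\begin{equation}
\frac32\psi-\phi_1=\frac{\alpha(2+3\rho)}{4(1+\rho)}>0 .
\label{eq:gap}
\end{equation}
Finally, let $\tau_0=0$. Processing the jobs one at a time gives an M/D/1 queue with mean latency $\psi$, so that $W^*=\psi$. Also, (\ref{eq:moments}) gives $\E[B^2]/\E[B]=1/(1-\rho^2)$, and then $\E[W]=\phi_1$ by (\ref{eq:EW}). As $\rho\to1$ with $\alpha$ fixed, $\psi$ diverges and (\ref{eq:gap}) stays bounded. Hence $\E[W]/W^*\to3/2$.
\end{proof}

\section{Evaluation of Tightness}
\label{sec:tight}

Theorem \ref{th:linear} might suggest that $\E[W]\le\frac32W^*$ holds throughout Assumption \ref{as:main}. We first show that this is false, even for concave processing times, and that the excess can be of square-root order. In the system used for this purpose, some batching is indispensable, because processing jobs one at a time is unstable.

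\begin{theorem}
\label{th:sqrt}
Let $\lambda=1$ and $\tau^{[b]}=\min(b,k)$ for a positive integer $k$, so that Assumption \ref{as:main} holds. As $k\to\infty$,
\[
\E[W]\ge\frac{3k}4+\Bigl(\frac{3}{8\sqrt{2\pi}}-o(1)\Bigr)\sqrt k,
\qquad
W^*\le\frac k2+O(k^{1/3}).
\]
In particular, $W^*\to\infty$, and $\E[W]\ge\frac32W^*+\frac15\sqrt{W^*}$ for all large $k$.
\end{theorem}

\begin{proof}
Let $\gamma_x=\E[(N(0,x]-x)^+]$, and recall that $\gamma_x\sim\sqrt{x/(2\pi)}$.

\emph{Dynamic batching.} Given $H$, let $A$ be Poisson with mean $H$. Put $R=(A-k)^+$ and $q=\Pr(A=0)$. By stationarity, $H$ is distributed as $\min(\max(A,1),k)$, so that
\[
\E[H^j]=\E[A^j]-\E[(k+R)^j-k^j]+q,\qquad j\ge1 .
\]
We substitute the Poisson moments for $j=1,2,3$ and use $\E[B]=\E[H]+q$. This gives
\[
\E[R]=q,\qquad
\E[B]=2kq+\E[R^2],\qquad
3\E[H^2]+\E[B]\ge3k^2q+3k\E[R^2].
\]
Let $\kappa=\E[R^2]/\E[R]$. Since $B\ge H$, it follows from (\ref{eq:EW}) that
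\begin{equation}
\E[W]\ge\frac{3\E[H^2]}{2\E[B]}\ge\frac{3k(k+\kappa)}{2(2k+\kappa)}-\frac12 .
\label{eq:kappa}
\end{equation}
We have $\E[R]\ge\Pr(H=k)\gamma_k\ge\Pr(R>0)\gamma_k$. The Cauchy--Schwarz inequality then gives $\kappa\ge\E[R]/\Pr(R>0)\ge\gamma_k$. The right-hand side of (\ref{eq:kappa}) increases with $\kappa$, so that $\E[W]\ge3k/4+3\gamma_k/8-O(1)$.

\emph{An auxiliary dam.} Let $Q_t$ start at $0$, decrease at unit rate while positive, and jump from $x$ to $\min(x+1,k)$ at each arrival. We call $(x+1-k)^+$ the overflow. Let $Q$ and $Y$ denote the stationary content and the stationary overflow per arrival. Rate conservation for $Q_t^2$ and $Q_t^3$, together with PASTA, gives
\[
\E[(k+Y)^2-k^2]=1,\qquad
3\E[Q]+1=\E[(k+Y)^3-k^3]\le\frac32(k+1),
\]
where the last step uses $0\le Y\le1$ and the first identity. Thus $\E[Y]\le1/(2k)$ and $\E[Q]\le(k+1)/2$.

Let $k\ge8$, and divide time into frames of length $\ell=\lceil k^{4/3}\rceil\ge2k$. Let $Y_j$ be the total overflow in frame $j$. Then $y:=\lim_j\E[Y_j]\le\ell/(2k)$. At the first overflow in a frame, the dam is full, so that the expected overflow in the next $\ell$ time units is at least $\gamma_\ell$. Hence $\Pr(Y_j>0)\gamma_\ell\le\E[Y_j+Y_{j+1}]$, and
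\[
p:=\limsup_{j\to\infty}\Pr(Y_j>0)=O(\sqrt\ell/k).
\]

\emph{The schedule.} If $Y_j>0$, let $s_j$ be the last overflow epoch in frame $j$. We mark $s_j$ unless $s_{j+1}$ exists and $s_{j+1}<s_j+k$. If $s_j$ is not marked, then $s_{j+1}$ lies in the first $k$ time units of its frame, and it is marked because $\ell\ge2k$. Marked epochs are at least $k$ apart.

At each marked epoch, the schedule starts a \emph{large batch} of all jobs present and reserves the server for $k$ time units. At all other times, it processes jobs one at a time whenever there are any. If a marked epoch falls within the processing of a single job, that work is discarded and the job joins the large batch. No preemption is needed, since a schedule that knows the future can idle instead of doing the discarded work.

Let $S_t$ be the remaining reserved time plus the remaining single-job work of the jobs outside a large batch, where work that is later discarded counts as done. Then $S_t$ decreases at unit rate while positive and rises by one at each arrival. At marked epochs it is reset to $k$, which equals $Q_t$ there. Thus $S_t-Q_t$ is non-negative and grows only through overflow. Every overflow is cleared by a marked epoch in the same frame or the next one. During frame $j$, we therefore have
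\[
S_t\le Q_t+Y_{j-1}+Y_j .
\]
This also holds at a marked epoch after the arrival and before the reset.

At most $S_t+1$ jobs are outside a large batch. It follows that a large batch started in frame $j$ contains at most $k+1+Y_{j-1}+Y_j$ jobs. It lasts at most $k$, and it exists only if $Y_j>0$. Consequently,
\[
W^*\le\E[Q]+2y+1+\frac k\ell\bigl((k+1)p+2y\bigr)
\le\frac k2+O\Bigl(\frac\ell k+\frac k{\sqrt\ell}\Bigr)
=\frac k2+O(k^{1/3}).
\]
Corollary \ref{cor:ratio} shows that $W^*\to\infty$. The last claim follows from the two estimates, because $3/(8\sqrt\pi)>1/5$.
\end{proof}

We next show that no constant factor survives if we allow random processing times or drop the monotonicity of the throughput. In both examples, the better schedule needs no knowledge of the future.

\begin{example}
\label{ex:random}
Let the processing time of a batch of size $b$ be exponential with mean $\alpha b$, and let $1/\sqrt2\le\rho=\lambda\alpha<1$. This system satisfies Assumptions 1 and 3 of \cite{Inoue}, and $\E[B]$ is finite by Foster's criterion. The identity $\E[B(B-1)]=\lambda^2\E[H^2]$ now reads $\E[B(B-1)]=2\rho^2\E[B^2]$, which forces $\E[B^2]=\infty$. Formula (\ref{eq:EW}) remains valid for random processing times and gives $\E[W]=\infty$. In contrast, processing jobs one at a time gives an M/M/1 queue with mean latency $\alpha/(1-\rho)$.
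\end{example}

The second example is an extreme form of the stair-like processing times measured for ResNet50 in \cite[Section 4]{Inoue}.

\begin{example}
\label{ex:stair}
Let $\tau^{[b]}=\lceil b/k\rceil$ and $\lambda=(1-\delta)k$, where $0<\delta<1/6$ is fixed and $k\to\infty$. Only part (ii) of Assumption \ref{as:main} fails. Under dynamic batching, the stationary flows between $\{H\le j\}$ and $\{H>j\}$ are equal for each integer $j\ge1$. Hence
\[
\Pr(H=j)\Pr(N(0,j]>kj)\le\Pr(N(0,j+1]\le kj).
\]
Suppose that $j+1\le1/(3\delta)$. Cram\'er's theorem and $-\log(1-\delta)-\delta\le\delta^2$ give $\Pr(N(0,j]>kj)\ge e^{-k\delta/3-o(k)}$. The mean of $N(0,j+1]$ exceeds $kj$ by at least $2k/3$, so that Chernoff's bound makes the right-hand side at most $e^{-2k/(9(j+1))}\le e^{-2k\delta/3}$. Thus $\Pr(H=j)\to0$ for all such $j$. Since $\E[W]\ge\E[BH]/\E[B]\ge\E[H]$, we obtain
\[
\liminf_{k\to\infty}\E[W]\ge\frac1{3\delta}-1 .
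\]
Now consider the schedule that starts, at each integer time, a batch of as many waiting jobs as possible up to $k$. By (F3), it leaves at most $1/(2\delta)$ jobs behind on average. Its mean number of jobs is therefore at most $3\lambda/2+1/(2\delta)$, and $W^*\le3/2+o(1)$. Taking $\delta$ small makes $\E[W]/W^*$ arbitrarily large.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

We compared dynamic batching with arbitrary schedules under Poisson arrivals, deterministic processing times, and an unlimited batch size. For linear processing times, no schedule reduces the mean latency to two thirds of Inoue's bound, and this constant is sharp. When the processing time and the throughput are merely non-decreasing, the same factor holds up to a lower-order term, and (\ref{eq:G}) gives the mean latency of dynamic batching with a relative error that vanishes uniformly as $G\to\infty$.

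Two questions remain open. The error terms in Corollary \ref{cor:ratio} and Theorem \ref{th:sqrt} differ by a logarithmic factor. Also, the schedule in Theorem \ref{th:sqrt} uses future arrivals, and we do not know whether the factor $3/2$ holds exactly, throughout Assumption \ref{as:main}, against schedules that do not.

\begin{thebibliography}{99}

\bibitem{Christou}
D.~Christou, J.~Chen, N.~Sharma, A.~Akella, S.~Chawla, and S.~Shakkottai,
Online batching with lookahead: Adversarial limits and stochastic gains,
arXiv:2610.16013, 2026.

\bibitem{Deb}
R.~K. Deb and R.~F. Serfozo,
Optimal control of batch service queues,
\emph{Advances in Applied Probability} 5 (1973), 340--361.

\bibitem{EK}
S.~N. Ethier and T.~G. Kurtz,
\emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{Gfeller}
B.~Gfeller, L.~Peeters, B.~Weber, and P.~Widmayer,
Single machine batch scheduling with release times,
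\emph{Journal of Combinatorial Optimization} 17 (2009), 323--338.

\bibitem{GHM}
I.~Gurvich, J.~Huang, and A.~Mandelbaum,
Excursion-based universal approximations for the Erlang-A queue in steady-state,
\emph{Mathematics of Operations Research} 39 (2014), 325--373.

\bibitem{Inoue}
Y.~Inoue,
Queueing analysis of GPU-based inference servers with dynamic batching: A closed-form characterization,
\emph{Performance Evaluation} 147 (2021), 102183; arXiv:1912.06322.

\bibitem{Kingman}
J.~F.~C. Kingman,
Some inequalities for the queue GI/G/1,
\emph{Biometrika} 49 (1962), 315--324.

\bibitem{KMT}
J.~Koml\'os, P.~Major, and G.~Tusn\'ady,
An approximation of partial sums of independent RV's, and the sample DF, I and II,
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 32 (1975), 111--131, and 34 (1976), 33--58.

\bibitem{Shaked}
M.~Shaked and J.~G. Shanthikumar,
\emph{Stochastic Orders}, Springer, 2007.

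\bibitem{Takine}
T.~Takine,
The gated-service M/GI/1 queue with single vacations and its application to batch-service queues,
arXiv:2604.10891, 2026.

\bibitem{Xu}
Y.~Xu, S.~Zhou, and Z.~Niu,
SMDP-based dynamic batching for improving responsiveness and energy efficiency of batch services,
arXiv:2501.02181, 2025.

\end{thebibliography}

\end{document}
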